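# Optimal Differentially Private Publication of Location Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy (LE) measures the popularity of a place by how widely its visits are spread over users. Suppose that each user visits at most $M$ locations, at most $C$ times each. To, Nguyen and Shahabi determined the global sensitivity of LE and obtained an $\epsilon$-differentially private release with error $\Theta((M/\epsilon)\log 2C)$ per location. We give a nearly linear-time algorithm with the same privacy guarantee and error $O(\log(1+MC/\epsilon))$, and its error falls further as a location gains visitors. For $\epsilon\le1$, we prove a matching minimax lower bound for all $M$ and $C$ and every number of visitors. The algorithm also learns privately where to spend its budget. As a result, its total absolute error on every dataset is within a factor $O(\log 2M)$ of the local minimax risk. No private algorithm achieves a factor $o(\log M)$. Against algorithms that use only per-location visit counts, the factor is an absolute constant.

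**Keywords:** Differential Privacy, Location Entropy, Instance Optimality

## 1. Introduction

A station and a private home may record the same number of visits, but the station's visits come from many more people. Location entropy captures this difference and has been used, for example, to predict social ties [7]. Because it is computed from personal location histories, we would like to publish it under differential privacy (DP) [10].

To, Nguyen and Shahabi [15] introduced this problem. Their main theorem bounds the effect of one user on the entropy of one location by
$$\Delta H=\max\{\log 2,\ \log C-\log\log C-1\},$$
read as $\log 2$ when $C=1$. Their algorithm LIMIT accordingly adds Laplace noise of scale $M\Delta H/\epsilon$ to every entropy. Two variants, LIMIT-SS and LIMIT-CB, add less noise at popular locations but give up $\epsilon$-DP. The bound on $\Delta H$ is essentially tight, so a better guarantee requires a different kind of algorithm.

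Two obstacles arise. First, the influence of a user varies greatly between locations and is itself private. Second, all locations share one budget, and the best division of that budget depends on the data. General instance-adaptive mechanisms [2, 8] address the first obstacle. Applied with a fixed division of the budget, they can still lose a factor of order $M$.

We address both obstacles with an algorithm named REFINE. It is $\epsilon$-DP, and for $\epsilon\le1$ it has the following guarantees.

1. **Minimax optimality (Theorem 5).** Over datasets with at least $n$ visitors per location, the optimal error per location is
$$\Theta\Big(\log\Big(1+\frac{MC}{\epsilon n}\Big)+\min\Big\{1,\frac{MC}{\epsilon n}\Big\}\log C\Big),$$
in both mean absolute and root mean squared error. REFINE attains it without knowing $n$. In the worst case, the dependence on $M/\epsilon$ thus drops from linear to logarithmic.

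2. **Optimality on every dataset (Theorems 3, 4 and 6).** The total error of REFINE is at most $O(\log 2M)$ times the local minimax risk. The factor is $O(1)$ against algorithms that see only the visit counts at each location, as those of [15] do after truncation.

3. **The factor $\log M$ is necessary (Theorem 7).** This holds for every private algorithm, whatever its running time.

Section 2 states the problem and Section 3 collects background. Section 4 presents and analyzes REFINE, and Section 5 proves its optimality. Section 6 compares it with earlier algorithms. Sections 7 and 8 discuss related work and conclude.

## 2. Problem Definition

The set of locations $L$ and the integers $C\ge1$ and $1\le M\le|L|$ are public. The record of a user $u$ is a vector $(c_{l,u})_{l\in L}\in\{0,\dots,C\}^L$ with at most $M$ nonzero entries. A dataset $D$ is a finite multiset of records. Raw records that exceed these limits can be truncated user by user, as in [15], and errors then refer to the truncated data.

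The *profile* of $l$ is the multiset of its nonzero counts. With $c_l=\sum_u c_{l,u}$, its entropy is
$$H(l)=-\sum_u\frac{c_{l,u}}{c_l}\log\frac{c_{l,u}}{c_l},$$
and $H(l)=0$ if $c_l=0$. Logarithms are natural. An algorithm $\mathcal A$ publishes $\hat H(l)$ for every $l$, with total error
$$\mathrm{Err}(\mathcal A,D)=\mathbb E\sum_{l\in L}|\hat H(l)-H(l)|.$$

We assume $0<\epsilon\le1$ and put $m=M/\epsilon$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

An algorithm can be exact on one dataset by ignoring its input, so we judge competitors on a neighborhood. Let $\mathcal N(D)$ consist of the datasets obtained from $D$ by adding and removing at most $3|L|/\epsilon$ users in total, at most $3m$ of whom visit any one location. The *local minimax risk* is
$$R(D)=\inf_{\mathcal A\ \epsilon\text{-DP}}\ \max_{D'\in\mathcal N(D)}\mathrm{Err}(\mathcal A,D').$$
The competitor $\mathcal A$ may be designed with full knowledge of $D$.

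| Symbol | Meaning |
|---|---|
| $C,\ M$ | limits on a user's visits per location and on locations per user |
| $m$ | $M/\epsilon$ |
| $s_l,\ w_l$ | two counters of location $l$ |
| $\Gamma_l(k)$ | error curve of $l$ at noise scale $k$ |
| $\Phi(D)$ | total error under the best allocation of scales |
| $R(D)$ | local minimax risk |

*Table 1: Notation.*

## 3. Preliminaries

### 3.1 Shannon Entropy

Define
$$s_l=1+\sum_u\frac{c_{l,u}}C,\qquad w_l=\sum_u\frac{c_{l,u}}C\log\frac C{c_{l,u}},\qquad F(s,w)=\log s+\frac ws,$$
where the sums run over the visitors of $l$. One user changes each counter by at most 1, and $0\le w_l\le(s_l-1)\log C$.

If $c_l>0$, then $H(l)=F(s_l-1,w_l)$. In all cases, $F(s_l,w_l)$ is the entropy after adding one visitor with $C$ visits. Put $b_l=|F(s_l,w_l)-H(l)|$. This is zero for an empty location, and otherwise
$$b_l\le(1+\log C)\min\{1,C/c_l\}.\tag{1}$$
Indeed, with $n$ visitors both entropies lie in $[\log(n/C),\log(n+1)]$. Moreover, $|\partial_sF(s,w_l)|\le(1+\log C)/(s_l-1)$ for $s\in[s_l-1,s_l]$.

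### 3.2 Differential Privacy

**Definition 1** [10]. An algorithm is $\epsilon$-DP if adding or removing one record changes the probability of every output event by a factor of at most $e^\epsilon$.

We use the following standard facts [10]. Laplace noise of scale $\Delta/\epsilon$ makes a query of $L_1$-sensitivity $\Delta$ $\epsilon$-DP. Privacy parameters add under composition and are preserved by post-processing. Adding or removing $j$ records changes probabilities by a factor of at most $e^{j\epsilon}$ (group privacy).

## 4. Private Publication of LE

We first replace the single number $\Delta H$ by a curve for each location. We then use these curves to divide the budget.

### 4.1 Group Sensitivity of LE

For $k\ge0$, define the *error curve*
$$\Gamma_l(k)=b_l+\log\Big(1+\frac k{s_l}\Big)+\frac{w_l}{s_l}\cdot\frac k{s_l+k}.$$
It is nonnegative, increasing and concave. Hence $\Gamma_l(ak)\le a\Gamma_l(k)$ for $a\ge1$, and $k\Gamma_l'(k)\le\Gamma_l(k)$. We use these facts throughout.

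Noise of scale $k$ costs a budget of order $1/k$. The gain per unit of budget is therefore
$$g_l(k)=k^2\Gamma_l'(k)=g(s_l,w_l,k),\qquad\text{where}\quad g(s,w,k)=(s+k+w)\Big(\frac k{s+k}\Big)^2.$$
This is increasing in $k$.

**Theorem 1.** *For every profile of $l$ and every integer $k\ge1$, one can add at most $3k$ visitors so that $H(l)$ changes by at least $\Gamma_l(k)/101$.*

*Proof.* Drop the subscript $l$. Put $\alpha=\log(1+k/s)$, $\beta=k/(s+k)$, $\mu=w/s$ and $G=\alpha+\mu\beta$, so that $\Gamma(k)=b+G$.

Adding one visitor with $C$ visits changes the entropy by $b$. Adding $j$ more such visitors changes it by a further
$$\log(1+j/s)-\mu j/(s+j).$$
We find two extensions of the original profile, each by at most $2k+1$ visitors, whose entropies differ by at least $G/50$.

If $\mu\beta\notin[\alpha/2,2\alpha]$, compare $j=0$ with $j=k$. The difference is $|\alpha-\mu\beta|\ge G/3$. Otherwise $G\le3\alpha$ and $\mu\ge\alpha/2>0$, and there are two cases.

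- If $\alpha\ge9$, compare $j=0$ with $j=\lceil s\rceil\le2s\le k$. The difference is at least $\mu/2-\log3\ge\alpha/8\ge G/24$.
- If $\alpha<9$, note that $\mu>0$ forces $C\ge2$. Take $j=k$, and compare with the profile in which each of these $k$ visitors is split into two, with $\lfloor C/2\rfloor$ and $\lceil C/2\rceil$ visits. Splitting preserves the first counter. It raises the second by at least $0.6k$, since the binary entropy at $1/3$ exceeds $0.6$. As $\beta=1-e^{-\alpha}\ge\alpha/10$, the difference is at least $0.6\beta\ge G/50$.

One of the two extensions differs from the original entropy by at least $G/100$. Finally, $\max\{b,G/100\}\ge\Gamma(k)/101$. ∎

The next lemma shows that noisy counters suffice to attain the curve and to estimate the gain.

**Lemma 1.** *Let $k>0$. Suppose $\hat s\ge1$ and $\hat w\ge0$ are within $ak$ of $s_l$ and $w_l$, and put $X=1+a$. Then*
$$|F(\hat s+k,\hat w)-H(l)|\le2X^2\Gamma_l(k),\qquad X^{-4}\le\frac{g(\hat s,\hat w,k)}{g_l(k)}\le X^4.$$

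*Proof.* Let $\sigma=s_l+k$ and $\hat\sigma=\hat s+k$. Both exceed $k$, so they are within a factor $X$ of each other. Likewise, $\sigma+w_l$ and $\hat\sigma+\hat w$ are within a factor $1+2a\le X^2$. This proves the second claim.

For the first, the definition of $\Gamma_l$ gives $|F(\sigma,w_l)-H(l)|\le\Gamma_l(k)$. Also,
$$|F(\hat\sigma,\hat w)-F(\sigma,w_l)|\le\frac{ak}{\min\{\sigma,\hat\sigma\}}+\frac{ak}{\hat\sigma}+\frac{akw_l}{\sigma\hat\sigma}\le2aXk\Gamma_l'(k)\le2aX\Gamma_l(k).$$
It remains to note that $1+2aX\le2X^2$. ∎

### 4.2 Allocating the Privacy Budget

Every location can be measured at a scale of order $m$, because a user affects only $M$ locations. Finer scales must be paid for. Call $(k_l)\in(0,m]^L$ an *allocation* if $\sum_{l:k_l<m}1/k_l\le\epsilon$, and define
$$\Phi(D)=\inf_{\text{allocations}}\ \sum_l\Gamma_l(k_l).$$
The best allocation depends on private data. We nevertheless attain $\Phi(D)$ up to a constant.

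#### 4.2.1 REFINE Algorithm

REFINE measures all counters coarsely. It then repeatedly halves the scale of the location with the largest estimated gain. These later measurements use bounded noise governed by one secret variable $\tau$, so their errors can be controlled together without a union bound.

> **Algorithm 1: REFINE**
>
> Input: $D,\epsilon,C,M$. After every measurement, replace $\hat s_l$ by $\max\{\hat s_l,1\}$ and $\hat w_l$ by $\max\{\hat w_l,0\}$.
>
> 1. For each $l$, set $\kappa_l=6m$. Obtain $\hat s_l,\hat w_l$ by adding independent $\mathrm{Lap}(6m)$ noise to $s_l,w_l$.
> 2. Draw a secret exponential variable $\tau$ with mean $3/\epsilon$. Set $B=0$.
> 3. Select $l$ maximizing $g(\hat s_l,\hat w_l,\kappa_l)$, breaking ties in a fixed order. Add $1/\kappa_l$ to $B$. If $B>\epsilon/12$, go to Line 5.
> 4. Halve $\kappa_l$. Obtain new $\hat s_l,\hat w_l$ by adding independent noise, uniform on $[-(\kappa_l+\tau),\kappa_l+\tau]$, to $s_l,w_l$. Go to Line 3.
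> 5. Publish $\hat H(l)=F(\hat s_l+\kappa_l,\hat w_l)$ for every $l$.

Each selection adds at least $1/(6m)$ to $B$, so Line 4 runs at most $M/2$ times. With a heap, the algorithm needs one pass over the data and $O(|L|+M\log|L|)$ further operations on real numbers.

#### 4.2.2 Privacy Guarantee of REFINE

**Theorem 2.** *REFINE is $\epsilon$-DP.*

*Proof.* The vector of all counters has $L_1$-sensitivity at most $2M$, so Line 1 is $(\epsilon/3)$-DP.

Fix its output and a complete sequence $y=(y_i)$ of unclipped measurements from Line 4. The counter $q_i$ measured at step $i$, its scale $k_i$ and the decision to stop are all determined by earlier measurements. The conditional density of $y$ is therefore
$$f_D(y)=\int_0^\infty\frac\epsilon3e^{-\epsilon\tau/3}\prod_i\frac{\mathbf 1[\,|y_i-q_i(D)|\le k_i+\tau\,]}{2(k_i+\tau)}\,d\tau.$$
A selection at scale $\kappa$ that reaches Line 4 causes two measurements at scale $\kappa/2$. Hence $\sum_i1/k_i\le4\cdot\epsilon/12=\epsilon/3$.

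Let $D'$ differ from $D$ by one record, so that $|q_i(D)-q_i(D')|\le1$. The $i$-th factor for $(D,\tau)$ is at most $1+1/k_i$ times the $i$-th factor for $(D',\tau+1)$. Substituting $\tau+1$ for $\tau$ gives
$$f_D(y)\le e^{\epsilon/3}\prod_i(1+1/k_i)\,f_{D'}(y)\le e^{2\epsilon/3}f_{D'}(y).$$
The published values are a function of the measurements. ∎

#### 4.2.3 Utility Guarantee of REFINE

**Theorem 3.** *For every dataset $D$ and every location $l$,*
$$\big(\mathbb E|\hat H(l)-H(l)|^2\big)^{1/2}\lesssim\Gamma_l(m)\qquad\text{and}\qquad\mathrm{Err}(\text{REFINE},D)\lesssim\Phi(D).$$

*Proof.* Let $\xi_l,\zeta_l$ be the Laplace variables of Line 1, and put
$$X_l=2+\frac{\epsilon\tau}6+\frac{|\xi_l|+|\zeta_l|}{6m}.$$
Every scale used for a measurement in Line 4 is at least $6/\epsilon$. So each measurement of $l$ at scale $\kappa$ has error at most $(X_l-1)\kappa$, and Lemma 1 applies with $X=X_l$ throughout the run. Also $\mathbb EX_l^{10}\lesssim1$. The first claim follows because the final scale is at most $6m$.

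For the second claim, fix an allocation $(k_l)$. Put $k_l^*=48k_l$ and $S=\{l:k_l^*<6m\}$, so that
$$\sum_{l\in S}1/k_l^*\le\epsilon/48.\tag{2}$$
Let $\lambda$ be the smallest estimated gain of any selection in Line 3, including the last one.

We first bound $\lambda$. The values $1/\kappa$ of all selections $(l,\kappa)$ sum to more than $\epsilon/12$. Selections with $\kappa>k_l^*$ occur only for $l\in S$, and for each such $l$ their values form a geometric series with sum below $2/k_l^*$. By (2), the selections with $\kappa\le k_l^*$ contribute at least $\epsilon/24$. Each of them satisfies
$$\frac\lambda\kappa\le X_l^4\,\kappa\Gamma_l'(\kappa)\le2X_l^4\big(\Gamma_l(\kappa)-\Gamma_l(\kappa/2)\big).$$
The right-hand sides telescope at each location, which gives
$$\lambda\le\frac{48}\epsilon\sum_lX_l^4\Gamma_l(k_l^*).\tag{3}$$

Now consider the scales $\kappa_l$ at the moment when $\lambda$ is attained. Every estimated gain is then at most $\lambda$, so $g_l(\kappa_l)\le X_l^4\lambda$. If $\kappa_l>k_l^*$, then $l\in S$ and
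$$\Gamma_l(\kappa_l)-\Gamma_l(k_l^*)=\int_{k_l^*}^{\kappa_l}\frac{g_l(t)}{t^2}\,dt\le\frac{X_l^4\lambda}{k_l^*}.$$
Scales only decrease afterwards. By Lemma 1,
$$\sum_l|\hat H(l)-H(l)|\le2\sum_lX_l^2\Gamma_l(k_l^*)+2\lambda\sum_{l\in S}\frac{X_l^6}{k_l^*}.$$
Insert (3) and take expectations. Hölder's inequality gives $\mathbb E[X_l^6X_{l'}^4]\lesssim1$. By (2), the total error is $\lesssim\sum_l\Gamma_l(k_l^*)\le48\sum_l\Gamma_l(k_l)$. ∎

The proofs of Theorems 2 and 3 are valid for all $\epsilon>0$.

## 5. Optimality of Private LE

We compare REFINE first with all private algorithms and then with those that use only profiles. We finish by showing that the logarithmic factor in the first comparison is necessary.

### 5.1 Optimality among All Algorithms

Partition $L$ into blocks $B_0,B_1,\dots$ as follows. Let $d_j=\min\{2^j,M\}$. Block $B_j$ consists of the $d_j$ remaining locations with the largest values of $\Gamma_l(d_j/\epsilon)$. The last block may be incomplete. Put
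$$\Psi(D)=\sum_j\sum_{l\in B_j}\Gamma_l(d_j/\epsilon).$$

**Lemma 2.** *Every $\epsilon$-DP algorithm has total error $\gtrsim\Psi(D)$ on some dataset in $\mathcal N(D)$ obtained from $D$ by additions alone.*

*Proof.* Let $\gamma_j=\min_{l\in B_j}\Gamma_l(d_j/\epsilon)$. Block $B_{j+1}$ has at most $2d_j$ locations, and each contributes at most $2\gamma_j$ to $\Psi$. Block $B_0$ contributes $\gamma_0$. Hence $\Psi\le5\sum_jd_j\gamma_j$, where the sum is over complete blocks.

We apply a packing argument [12] to each complete block. Write $d=d_j$ and $k=\lceil d/(48\epsilon)\rceil\le d/\epsilon$. For each $l\in B_j$, take the list of at most $3k$ new counts given by Theorem 1, and draw an independent fair bit $x_l$. Add at most $3k$ users, the $i$-th of whom has the $i$-th listed count (zero if there is none) at every $l\in B_j$ with $x_l=1$. These records are valid because $d\le M$. Doing this for all complete blocks, with different users, gives a random dataset in $\mathcal N(D)$.

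Guess $x_l$ by rounding $\hat H(l)$ to the nearer of the two possible entropies. A wrong guess implies an error of at least $\Gamma_l(k)/202\gtrsim\gamma_j$. It suffices to show that the number $W$ of wrong guesses in $B_j$ satisfies $\mathbb EW\gtrsim d$.

Condition on the bits of the other blocks. If the new users of $B_j$ were left out of the input, $W$ would be $\mathrm{Binomial}(d,1/2)$. Including them changes probabilities by a factor of at most $e^{3k\epsilon}\le e^{d/16+3}$. For $d<64$, this gives $\mathbb EW\ge e^{-7}d/2$. For $d\ge64$, Hoeffding's inequality gives
$$\Pr[W\le d/4]\le e^{d/16+3}e^{-d/8}<1/2,$$
so $\mathbb EW\ge d/8$. ∎

**Theorem 4.** *For every dataset $D$,*
$$\mathrm{Err}(\text{REFINE},D)\lesssim\log(2M)\,R(D).$$

*Proof.* Let $J=\lceil\log_22M\rceil$, and give $l\in B_j$ the scale $\min\{m,Jd_j/\epsilon\}$. At most $J$ blocks receive a scale below $m$, and each costs at most $\epsilon/J$. This is therefore an allocation, and $\Phi\le J\Psi$. Apply Theorem 3 and Lemma 2. ∎

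**Theorem 5.** *For an integer $n\ge1$, let $z=MC/(\epsilon n)$ and*
$$\rho(n)=\log(1+z)+\min\{1,z\}\log C.$$

*(a) At every location with at least $n$ visits, REFINE has root mean squared error $\lesssim\rho(n)$.*

*(b) Every $\epsilon$-DP algorithm has total error $\gtrsim|L|\rho(n)$ on some dataset with at least $n$ visitors at each location.*

*In particular, the optimal error per location over all datasets is $\Theta(\log(1+MC/\epsilon))$.*

*Proof.* (a) We have $m/s_l\le z$ and $w_l/s_l\le\log C$. Together with (1) and $m\ge1$, this gives $\Gamma_l(m)\lesssim\rho(n)$. Apply Theorem 3.

(b) Give each location its own $n'=\max\{n,C\}$ visitors, with one visit each. All locations then have the same curve $\Gamma$, with $s_l\le2n'/C$ and $w_l/s_l\ge\frac12\log C$. Hence $\Gamma(m)\gtrsim\rho(n')$. If $n<C$, then $\rho(n)\le\log(1+m)+2\log C\le2\rho(C)$. So $\Gamma(m)\gtrsim\rho(n)$ in all cases.

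Fewer than $M/2\le|L|/2$ locations lie in blocks with $d_j<M/4$. Thus $\Psi\ge|L|\Gamma(m)/8$, and Lemma 2 applies.

For the last statement, take $n=1$ and note that an empty location has $\Gamma_l(m)=\log(1+m)$. ∎

By Jensen's inequality, (b) also bounds squared error. The minimax mean squared error, one of the metrics used in [15], is therefore $\Theta(\rho(n)^2)$.

### 5.2 Optimality among Profile-Based Algorithms

An algorithm is *profile-based* if its output distribution depends only on the profiles of the locations. Such an algorithm may coordinate across locations, as REFINE does, but it cannot link one user's visits to different places. The following converse to composition shows that it must, in effect, choose an allocation.

Let $k_1,\dots,k_d$ be positive integers and $Q=\prod_l\{0,\dots,k_l\}$. Say that $y\in\{0,1\}^d$ makes a *mistake* at $l$ for $\theta$ if $(\theta_l,y_l)$ is $(0,1)$ or $(k_l,0)$. Let $\ell(\theta,y)$ be the sum of $1/k_l$ over all mistakes.

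**Lemma 3.** *Let $(p_\theta)_{\theta\in Q}$ be distributions on $\{0,1\}^d$ with $p_\theta\le e^\epsilon p_{\theta'}$ whenever $\theta-\theta'$ or $\theta'-\theta$ lies in $\{0,1\}^d$. Then*
$$\sum_l\frac1{k_l}\le12\epsilon+3e^4\max_{\theta\in Q}\mathbb E_{y\sim p_\theta}\ell(\theta,y).$$

*Proof.* Passing through the coordinatewise minimum gives $p_\theta\le e^{2\epsilon\|\theta-\theta'\|_\infty}p_{\theta'}$ for all $\theta,\theta'\in Q$. For $z$ in the real box $\prod_l[0,k_l]$, define a distribution by
$$q_z(y)\ \propto\ \max_{\theta\in Q}p_\theta(y)e^{-2\epsilon\|z-\theta\|_\infty}.$$
The maximum is within a factor $e^{2\epsilon}$ of $p_{\lfloor z\rfloor}(y)$. After normalization,
$$q_z\le e^{4\epsilon}p_{\lfloor z\rfloor},\qquad q_z\le e^{4\epsilon\|z-z'\|_\infty}q_{z'}.$$
In particular, $q_z(y)$ is Lipschitz in $z$. Call $l$ *free* if $0<z_l<k_l$. By Rademacher's theorem, $q_z(y)$ is differentiable in the free coordinates almost everywhere on each face of the box. Differentiating along the sign vector of its gradient gives
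$$\sum_{l\text{ free}}|\partial_lq_z(y)|\le4\epsilon\,q_z(y).\tag{4}$$

Draw the $z_l$ independently, each being $0$, $k_l$ or uniform on $(0,k_l)$ with probability $1/3$. Then draw $y\sim q_z$. Let $e_l$ be the probability of a mistake at $l$ for $z$, and put $\phi_l(z)=q_z(y_l=1)$. Then
$$1-3e_l=\mathbb E\big[\phi_l|_{z_l=k_l}-\phi_l|_{z_l=0}\big]=3k_l\,\mathbb E\big[\mathbf 1[l\text{ free}]\,\partial_l\phi_l(z)\big].$$
Dividing by $k_l$, summing and using (4), we get $\sum_l(1-3e_l)/k_l\le12\epsilon$. A mistake for $z$ is also a mistake for $\lfloor z\rfloor$, so $\sum_le_l/k_l\le e^{4\epsilon}\max_\theta\mathbb E_{p_\theta}\ell$. ∎

**Theorem 6.** *For every dataset $D$ and every profile-based $\epsilon$-DP algorithm $\mathcal A$,*
$$\mathrm{Err}(\text{REFINE},D)\lesssim\Phi(D)\lesssim\max_{D'\in\mathcal N(D)}\mathrm{Err}(\mathcal A,D').$$

*Proof.* The first inequality is Theorem 3. Call the maximum $R'$, which we may assume finite. Lemma 2 gives $R'\gtrsim\Psi>0$. Put $\lambda=R'/\epsilon$.

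Let $S$ be the union of the blocks with $d_j\le M/2$, so that $|S|<M$. For $l\in S$, let $h_l$ be the least positive integer with $h_l\Gamma_l(h_l)\ge\lambda$, and set $k_l=\min\{m,h_l\}$. Outside $S$, set $k_l=m$.

For each $l$ with $k_l<m$, pad the list of new counts from Theorem 1 with zeros to length $3k_l$. Given $\theta\in\prod_{l:k_l<m}\{0,\dots,3k_l\}$, extend each of these profiles by the first $\theta_l$ entries of its list. At most $3m$ new users realize all the extensions, giving a dataset $D_\theta\in\mathcal N(D)$.

If $\theta'-\theta$ is a 0/1 vector, adding at most one user to $D_\theta$ produces the profiles of $D_{\theta'}$. Round each output to the nearer of the entropies at $\theta_l=0$ and $\theta_l=3k_l$. Since $\mathcal A$ is profile-based, the rounded outputs satisfy the hypothesis of Lemma 3 with side lengths $3k_l$.

A mistake at $l$ implies an error of at least $\Gamma_l(k_l)/202\ge\lambda/(202k_l)$. Hence $\max_\theta\mathbb E\ell\lesssim R'/\lambda=\epsilon$. Lemma 3 and $|S|/m\le\epsilon$ now give $\sum_{l\in S}1/k_l\le K\epsilon$ for an absolute constant $K\ge1$. So the scales $\min\{m,Kk_l\}$ form an allocation.

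If $l\notin S$ or $h_l=1$, then $\Gamma_l(k_l)$ is at most twice the contribution of $l$ to $\Psi$. Otherwise, $k_l\Gamma_l(k_l)\le4(h_l-1)\Gamma_l(h_l-1)<4\lambda$. Therefore
$$\Phi\le K\sum_l\Gamma_l(k_l)\le K(2\Psi+4K\lambda\epsilon)\lesssim R'.\qquad∎$$

### 5.3 Necessity of the Logarithmic Factor

A competitor that knows $D$ and links visits across locations can beat every allocation near $D$. No single algorithm can do so at all datasets.

**Theorem 7.** *Let $C=1$, $\epsilon=1$ and $L=\{1,\dots,M\}$, with $M$ sufficiently large. For every 1-DP algorithm $\mathcal A$, there is a dataset $D$ with*
$$\mathrm{Err}(\mathcal A,D)\gtrsim(\log M)\,R(D).$$

*Proof.* Here $H(l)=\log n_l$, where $n_l$ is the number of visitors. In Step 1 we find an integer $T\ge6M$ and a dataset $D$ with all $n_l\ge Tl^2$ and $\mathrm{Err}(\mathcal A,D)\gtrsim(\log^2M)/T$. In Steps 2 and 3 we show that $R(D)\lesssim(\log M)/T$.

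*Step 1: a hard dataset.* Put $h=\lfloor(\log M)/24\rfloor$ and $k_l=hl$, so that $\sum_l1/k_l\ge24$. For large $T$, let $T'=\lfloor T/2^M\rfloor$.

Given $\theta\in Q$, build a random dataset as follows. For each $v\in\{0,1\}^M$ with at least two ones, include $N_v$ copies of $v$, where the $N_v$ are independent and uniform on $\{1,\dots,T'\}$. Then add single-location users until $n_l=Tl^2+\theta_l$. Run $\mathcal A$, and round each output to the nearer of $\log(Tl^2)$ and $\log(Tl^2+k_l)$. Let $p^T_\theta$ be the distribution of the resulting bits.

Suppose $\theta'=\theta+v$ for a nonzero 0/1 vector $v$. The two random datasets can be coupled to differ by one record, except with probability at most $1/T'$. If $v$ has a single one, use the same numbers $N$ for both. Otherwise, shift $N_v$ by one. Thus $p^T_\theta\le e\,p^T_{\theta'}+1/T'$, and symmetrically.

Along a subsequence $T\to\infty$, all $p_\theta^T$ converge, and the limits satisfy the hypothesis of Lemma 3. Some $\theta$ then has limiting expected loss at least $4e^{-4}$. It has expected loss at least $2e^{-4}$ for arbitrarily large $T$.

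A mistake at $l$ implies an error of at least $\frac12\log(1+h/(Tl))\ge h^2/(4Tk_l)$. So some dataset $D$ in the support has $\mathrm{Err}(\mathcal A,D)\gtrsim h^2/T$.

*Step 2: a competitor for $D$.* Every dataset in $\mathcal N(D)$ has $n_l\ge Tl^2/2$. Given an estimate $y_l$ of $n_l$, publishing $\log\max\{y_l,Tl^2/2\}$ gives error at most $2|y_l-n_l|/(Tl^2)$. It suffices to find a 1-DP estimate with
$$\mathbb E\sum_l|y_l-n_l|/l^2\lesssim\log M\quad\text{on }\mathcal N(D).\tag{5}$$

Let $l_0=\lceil\log M\rceil$. For $l\le l_0$, add Laplace noise of scale $2l(1+\log l_0)$. This is $\frac12$-DP and contributes at most $2(1+\log l_0)^2\lesssim\log M$ to (5).

The remaining estimates are indexed by $l>l_0$. Write $n(D')$ for the vector of these counts. Set $K=10^4$ and $\gamma=1/20$. Let $\varphi=\prod_l\varphi_l$ be the centered Gaussian density with standard deviations $Kl$. For integers $r\ge0$, put
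$$\langle a,b\rangle_r=\sum_{l>\max\{r,l_0\}}\frac{a_lb_l}{K^2l^2}.$$
For every record $v$, the variable $\langle v,z\rangle_r$ with $z\sim\varphi$ is a centered Gaussian with variance
$$\langle v,v\rangle_r\le\frac1{K^2\max\{r,l_0\}}.\tag{6}$$

For $D'\in\mathcal N(D)$, let $V(D')$ be the set of records whose multiplicities in $D$ and $D'$ differ. It has at most $3M$ elements. Put
$$G_r(D',z)=\max_{v\in V(D')}|\langle v,z\rangle_r|,$$
with value zero if $V(D')$ is empty. Call $z$ *typical for $D'$* if $G_r(D',z)\le\gamma$ for all $r$. There are at most $M$ distinct nonzero forms $\langle\cdot,\cdot\rangle_r$. So by (6), $z\sim\varphi$ fails to be typical with probability at most $6M^2e^{-\gamma^2K^2l_0/2}\le1/2$.

On any input $D_1$, sample $y$ with density proportional to the envelope (cf. [6, 11])
$$f_{D_1}(y)=\max_{D_2\in\mathcal N(D)}e^{-d(D_1,D_2)/4}\,\varphi(y-n(D_2))\,\mathbf 1[\,y-n(D_2)\text{ is typical for }D_2\,],$$
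where $d$ counts additions and removals. The set $\mathcal N(D)$ is finite, so $f_{D_1}$ is integrable. One record changes it by a factor of at most $e^{1/4}$, so the normalized density is $\frac12$-DP. The combined estimate is 1-DP.

*Step 3: accuracy of the competitor.* Let $D_1\in\mathcal N(D)$. Taking $D_2=D_1$ shows that $\int f_{D_1}\ge1/2$.

Put $z=y-n(D_1)$, and consider a nonzero term of the maximum with $d(D_1,D_2)=r$. The vector $\delta=n(D_2)-n(D_1)$ is a signed sum of $r$ records from $V(D_1)\cup V(D_2)$, and $\|\delta\|_\infty\le r$. For $v\in V(D_2)$, typicality of $z-\delta$ and (6) give
$$|\langle v,z\rangle_r|\le\gamma+r\langle v,v\rangle_r\le\gamma+K^{-2}.$$
Hence
$$\prod_{l>\max\{r,l_0\}}\frac{\varphi_l(z_l-\delta_l)}{\varphi_l(z_l)}\le e^{\langle\delta,z\rangle_r}\le e^{r(\gamma+K^{-2}+G_r(D_1,z))}.$$

For $l_0<l\le r$, bound $\varphi_l(z_l-\delta_l)$ by $\psi_l(z_l)=\max_{|t|\le r}\varphi_l(z_l-t)$. We have $\int\psi_l\le1+r/(Kl)\le\exp\sqrt{r/(Kl)}$. The product of these integrals is at most $e^{2r/\sqrt K}=e^{r/50}$.

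Let $\pi_r$ be the product density with factors $\psi_l/\int\psi_l$ for $l_0<l\le r$ and $\varphi_l$ otherwise. Since $-\frac14+\gamma+K^{-2}+\frac1{50}<-0.17$,
$$f_{D_1}(n(D_1)+z)\le\sum_{r\ge0}e^{-0.17r}\,e^{rG_r(D_1,z)}\,\pi_r(z).\tag{7}$$

Let $\Lambda(z)=\sum_{l>l_0}|z_l|/l^2$. Under $\pi_r$, the coordinate $z_l$ has $L_2$-norm at most $r+Kl$. Therefore
$$(\mathbb E_{\pi_r}\Lambda^2)^{1/2}\le2r+K(1+\log M).$$
Under $\pi_r$, the variable $G_r(D_1,z)$ is a maximum of at most $6M$ centered Gaussians $Z$ with variance bounded by (6). For each of them, Cauchy–Schwarz gives
$$\mathbb E\big[e^{2rZ}\mathbf 1[Z>\gamma]\big]\le e^{4r/K^2-\gamma^2K^2l_0/4}.$$
Summing over them shows that $\mathbb E_{\pi_r}e^{2rG_r}\le2e^{2r\gamma}$. Applying Cauchy–Schwarz to each term of (7), we obtain
$$\int\Lambda(z)f_{D_1}(n(D_1)+z)\,dz\le\sqrt2\sum_{r\ge0}e^{-0.12r}\big(2r+K(1+\log M)\big)\lesssim\log M.$$
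Dividing by $\int f_{D_1}\ge1/2$ proves (5). ∎

## 6. Performance Evaluation

Our evaluation is analytical. We have not optimized constants or run experiments.

**Comparison with LIMIT.** Table 2 follows from Theorem 5. Both algorithms are $\epsilon$-DP.

| Datasets | LIMIT [15] | REFINE, and lower bound |
|---|---|---|
| all | $\frac M\epsilon\log2C$ | $\log\big(1+\frac{MC}\epsilon\big)$ |
| at least $n\ge MC/\epsilon$ visitors per location | $\frac M\epsilon\log2C$ | $\frac{MC}{\epsilon n}\log2C$ |

*Table 2: Worst-case error per location, up to absolute constants.*

**Comparison with the relaxed algorithms.** By Theorem 1, there is a sequence of at most three additions in which one step changes $H(l)$ by at least $\Gamma_l(1)/303$. The smooth sensitivity used by LIMIT-SS, whose smoothing parameter is below 1, is therefore $\gtrsim\Gamma_l(1)$. So is the sensitivity bound that LIMIT-CB uses at a published location. Both algorithms thus add noise of scale $\gtrsim m\Gamma_l(1)\ge\Gamma_l(m)$. By Theorem 3, REFINE is at least as accurate, up to a constant, at every location they publish. It also keeps $\epsilon$-DP and suppresses no location.

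**Comparison with fixed budgets.** Let $C=1$ and $|L|=M$. Suppose that each location is handled by a separate mechanism of any kind, with fixed budgets summing to $\epsilon$. Some location $l$ receives a budget of at most $1/m$.

Take $n\ge m$. Give $l$ either $n$ or $n+\lfloor m\rfloor$ visitors, and give every other location $M^2n$ visitors. The two output distributions at $l$ are within a factor $e$ of each other, so the error on one of the datasets is $\gtrsim M/(\epsilon n)$. Using scale $1/\epsilon$ at $l$ and scale $m$ elsewhere shows that $\Phi\le4/(\epsilon n)$ on both. REFINE is therefore better by a factor $\Omega(M)$.

## 7. Related Work

**Private entropy.** Our model is that of [15]. Blum et al. [5] computed entropies from noisy sums, and our two counters follow that standard approach. Acharya et al. [1] privately estimate the entropy of a distribution when each person supplies one sample. Li and Reiter [13] release the Theil index, which equals $\log n-H$ for a profile with $n$ visitors, using smooth sensitivity. These works do not treat a budget shared among many locations.

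**Instance optimality.** Asi and Duchi [2] relate a two-point local minimax risk to the local modulus of continuity, and show that the inverse sensitivity mechanism nearly attains it. Durfee [8] gives a related mechanism. Our benchmark is a neighborhood version of this risk. Run separately at each location, these mechanisms are subject to the $\Omega(M)$ gap of Section 6. Run jointly on a product grid, the guarantee of [2, Theorem 3] is the modulus at radius $\Omega(|L|/\epsilon)$, which has the same gap on that example.

**Adaptive noise.** The closest algorithm to ours is iReduct [16], which iteratively lowers the noise on selected counts to reduce relative error. The greedy structure of REFINE follows that idea. Uniform noise with a common random radius underlies the $L_\infty$ mechanism [12, 14]. Shifting one hidden variable to pay for many adaptive steps is the idea of the sparse vector technique [9]. Theorem 2 combines these two devices.

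**Lower bounds and extensions.** Lemma 2 uses the packing method of Hardt and Talwar [12]. The averaging in Step 1 of Theorem 7 adapts the reduction to oblivious mechanisms of Bhaskara et al. [4]. Lemma 3 is in the spirit of Assouad's method [3]. The distance-penalized envelopes in Lemma 3 and Theorem 7 come from the extension argument of Borgs et al. [6]. Fitzsimons [11] recently used such envelopes to obtain the square-root rate for pure-DP query release.

## 8. Conclusions

For $\epsilon\le1$, we determined the minimax error of publishing location entropy under $\epsilon$-DP, up to absolute constants. In the worst case it is $\Theta(\log(1+MC/\epsilon))$, whereas calibrating noise to global sensitivity gives $\Theta((M/\epsilon)\log2C)$. One nearly linear-time algorithm attains this rate. It also attains the best possible ratio, $\Theta(\log M)$, to the local minimax risk for total absolute error. The corresponding ratio for squared error, and a private choice of the limits $C$ and $M$, remain open.
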